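\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

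\begin{document}

\title{Recursive utility optimization with random drift:\\
ambiguity and price impact do not add up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. For an ambiguity averse large investor and a deterministic
drift, Ji and Shi found an explicit optimal value in which the ambiguity $K$
and the price impact $\eps$ appear only through $K+\eps$. We study how much of
this structure remains for bounded random drifts. If the horizon and the bound
on the drift may be chosen freely, only monotonicity remains. On a compact set
of strictly positive parameters, every continuous nonincreasing function that
is at least the utility of the initial wealth is a uniform limit of optimal
values. The other results concern one stock and the utility
$x^{\alpha}/\alpha$, $0<\alpha<1$. At a fixed horizon, the continuous large
scale limits of the logarithmic certainty equivalent are exactly the
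nonnegative nonincreasing convex functions of $(K,\eps)$. If the drift is a
bounded Lipschitz function of the cumulative return whose modulus exceeds $K$
somewhere, then for small $\eps$ the certainty equivalent at horizon $T$ is at
least of order $\min\{\sqrt{T},1/\eps\}$. For compactly supported functions
this order is attained when $K$ exceeds a critical level. One value of $K+\eps$
can then give exponential growth, square root growth or boundedness, depending
on how it is split.

\textbf{Key words}. recursive utility optimization, K-ignorance, large
investor, random drift, certainty equivalent, lower bound

\textbf{Mathematics Subject Classification (2020)} 91G10 93E20 60H10

\section{Introduction}

An investor may stay away from a stock because she distrusts its expected
return, or because holding it is costly. This paper asks to what extent the two
reasons are interchangeable in utility maximization.

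For linear wealth equations, expected utility maximization is solved by duality
\cite{KLS,CK}. Chen and Epstein \cite{CE} modeled distrust of the drift by a
recursive utility, with K-ignorance as the basic case. The resulting robust
problems were studied by Quenez \cite{Qu} and by Schied \cite{Sc}, who reduced
them to classical ones when a least favorable measure exists. For long
horizons, Guasoni and Robertson \cite{GR} treated power utility in factor
models, and Knispel \cite{Kn} characterized its growth rate under drift
ambiguity by an ergodic Bellman equation.

Costly holdings lead to nonlinear wealth equations, as in the large investor
model of Cuoco and Cvitani\'{c} \cite{CC}. El Karoui, Peng and Quenez
\cite{EPQ} combined such equations with recursive utility for smooth
coefficients. Ji and Shi \cite{JS} treated concave nonsmooth coefficients, which
let them put K-ignorance and price impact into one model. Related duality
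results are in \cite{HKT,MX}, and equilibria with sublinear prices are studied
in \cite{BR}.

For a deterministic drift $b$ and $u(x)=x^{\alpha}/\alpha$, Proposition 4.6 and
Theorem 4.7 of \cite{JS} give the optimal value $u(xe^{\ell})$ with
\begin{equation}
\ell=\frac{1}{2(1-\alpha)}\sum_{i=1}^{d}\int_{0}^{T}
\big((|b_{it}|-K_{i}-\eps_{i})^{+}\big)^{2}dt. \label{sum}
\end{equation}
So the ambiguity $K$ and the price impact $\eps$ are perfect substitutes. For a
bounded random drift, Remark 4.9 of \cite{JS} describes the solution by a
quadratic backward stochastic differential equation (BSDE), but does not say
how it depends on $(K,\eps)$. One may hope that a weak form of (\ref{sum})
persists, such as an inequality that trades one friction against the other.

We show that there is no such inequality. Formula (\ref{sum}) has a version
for general utilities, and for every bounded drift the sum decides whether
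trading is of any use (Proposition \ref{prop}). But if the horizon and the
bounded drift may be chosen freely, the optimal value can be made uniformly
close to any continuous nonincreasing function $\geq u(x)$ on a compact set of
strictly positive parameters (Theorem \ref{main}). This holds for any number
of stocks and for general convex sets in place of the boxes defined by $K$ and
$\eps$. One sequence of markets serves all utilities satisfying Assumption
\ref{assu}. The statement is in the spirit of Debreu's theorem on excess demand
\cite{De}. It yields a converse comparison theorem for the optimization
problem, analogous to the one for a single BSDE in \cite{BCHMP}.

The proof rests on the non-uniqueness of the saddle point observed in
\cite{JS}. While the investor does not trade, the worst-case prior and the
shadow pricing measure can be moved together at no cost, provided that both
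frictions are present. A random drift can read this movement as a message about
$(K,\eps)$ and then test it statistically, much as review strategies do in
repeated games \cite{Ra}.

We then take one stock and power utility with $0<\alpha<1$. At a fixed horizon,
$\ell$ lies within a constant of a convex function of $(K,\eps)$, however large
the drift. Convexity is the only new restriction on its large scale limits
(Theorem \ref{fixed}). Next we let the drift be a bounded Lipschitz function
$\beta$ of the cumulative return. If $K<\sup|\beta|$ and $\eps$ is small, the
certainty equivalent is at least of order $\min\{\sqrt{T},1/\eps\}$ (Theorem
\ref{lower}). For every nonzero compactly supported $\beta$ this is sharp
above a critical level of $K$ (Theorem \ref{phase}). For such a $\beta$ and
all $\kappa$ slightly below $\sup|\beta|$, we obtain the following picture.
\begin{center}
\begin{tabular}{ll}
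\hline
split of $K+\eps=\kappa$ & certainty equivalent as $T\rightarrow\infty$\\
\hline
price impact only & grows exponentially\\
ambiguity only & is of order $\sqrt{T}$\\
both, with $\eps>0$ small & stays bounded\\
\hline
\end{tabular}
\end{center}
The comparison with sub- and supersolutions used here is standard, see
\cite{GR,Kn}. The use of a reciprocal survival probability in the lower bound
has a precedent in \cite{FK,KR}. Our Hamiltonian resembles the nonconvex one
that Kosygina, Yilmaz and Zeitouni \cite{KYZ} studied in stationary random
media. We know of no earlier version of these four theorems.

Section 2 sets up the model. Section 3 contains the results for general
utilities. Section 4 treats power utility, first at a fixed horizon and then
for drifts that depend on the cumulative return.

\section{Formulation of the problem}

We use the model of \cite[Section 4.3]{JS}, with general convex sets.

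\subsection{The wealth process}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration
$\{\cF_{t}\}$. All processes are progressively measurable, a prime on a vector
denotes transposition, and $|\cdot|$ is the Euclidean norm. A \emph{drift} is a
bounded $\R^{d}$-valued process $b$. The interest rate is zero, and the
cumulative return in the absence of the investor is
\[
S_{t}=W_{t}+\int_{0}^{t}b_{s}ds.
\]
Let $\cE\subset\R^{d}$ be compact and convex with $0\in\cE$, and set
$h_{\cE}(v)=\max_{e\in\cE}e^{\prime}v$. If $\pi_{t}$ is the vector of amounts
held in the stocks, the wealth satisfies
\begin{equation}
dX_{t}=\pi_{t}^{\prime}dS_{t}-h_{\cE}(\pi_{t})dt,\qquad X_{0}=x>0.
\label{wealth}
\end{equation}
A portfolio is \emph{admissible} if $E\int_{0}^{T}|\pi_{t}|^{2}dt<\infty$ and
$X\geq0$. Since $h_{\cE}$ is sublinear, an investor who runs several accounts
has at least the sum of their wealths.

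\subsection{The recursive utility}

Let $\cK\subset\R^{d}$ be compact and convex with $0\in\cK$. The utility of an
admissible portfolio is $Y_{0}$, where
\[
Y_{t}=u(X_{T})+\int_{t}^{T}\min_{k\in\cK}k^{\prime}Z_{s}\,ds
-\int_{t}^{T}Z_{s}^{\prime}dW_{s}.
\]
Throughout we impose Assumption 2.6 of \cite{JS}, normalized by $u(0)=0$.

\begin{assumption}
\label{assu} The function $u$ is continuous, strictly increasing and strictly
concave on $[0,\infty)$, and $C^{2}$ on $(0,\infty)$. Moreover $u(0)=0$,
$u(\infty)=\infty$, $u^{\prime}(0+)=\infty$, $u^{\prime}(\infty)=0$, and
$u(y)\leq C(1+y^{p})$ for some $C$ and some $p\in(0,1)$.
\end{assumption}

For a $\cK$-valued process $\gamma$, the \emph{prior} $P^{\gamma}$ has density
$\exp(\int_{0}^{T}\gamma^{\prime}dW-\frac{1}{2}\int_{0}^{T}|\gamma|^{2}dt)$.
Under it, $W^{\gamma}=W-\int_{0}^{\cdot}\gamma\,dt$ is a Brownian motion. It is
known that $Y_{0}=\inf_{\gamma}E^{\gamma}u(X_{T})$, see \cite{CE,EPQ1}.

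\begin{definition}
A type is a set $c=\cK\times\cE$. It is nondegenerate if $0$ is interior to
both $\cK$ and $\cE$. Its optimal value is
\[
V(b,T;c)=\sup_{\pi\ \mathrm{admissible}}\ \inf_{\gamma}E^{\gamma}u(X_{T}).
\]
Types are ordered by inclusion and carry the Hausdorff metric.
\end{definition}

Clearly $V\geq u(x)$, and $V$ is nonincreasing in $c$.

\begin{example}
The large investor with K-ignorance has $\cK=\prod_{i}[-K_{i},K_{i}]$ and
$\cE=\prod_{i}[-\eps_{i},\eps_{i}]$. Then $\cE-\cK$ is the box with half-sides
$K_{i}+\eps_{i}$. A constant invertible volatility $\sigma$ is covered by using
$\sigma^{\prime}\pi$ as the control and replacing $b,\cE$ by
$\sigma^{-1}b,\sigma^{-1}\cE$.
\end{example}

\subsection{The Merton value}

Set $\tilde{u}(\zeta)=\max_{y\geq0}[u(y)-\zeta y]$ and $I=(u^{\prime})^{-1}$.
With $q=p/(1-p)$ and a new constant $C$,
\begin{equation}
0\leq\tilde{u}(\zeta)\leq C(1+\zeta^{-q}),\qquad
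I(\zeta)\leq2\tilde{u}(\zeta/2)/\zeta. \label{growth}
\end{equation}
Let $G$ be a standard normal variable. For $\theta\geq0$ define
\[
\tilde{M}(\zeta,\theta)=E\tilde{u}(\zeta e^{-\theta G-\theta^{2}/2}),\qquad
M(\theta)=\inf_{\zeta>0}[\tilde{M}(\zeta,\theta)+\zeta x].
\]
Thus $M(\theta)$ is the value of a frictionless market with total Sharpe ratio
$\theta$. Let $\cG$ be the set of bounded nondecreasing Lipschitz functions
$g:\R\rightarrow[0,\infty)$. The next lemma is classical \cite{KLS}.

\begin{lemma}
\label{merton} The function $M$ is a continuous increasing bijection of
$[0,\infty)$ onto $[u(x),\infty)$, and
\begin{equation}
M(\theta)=\sup\{Eu(g(G+\theta)):\ g\in\cG,\ Eg(G)<x\}. \label{Msup}
\end{equation}
\end{lemma}

\pf We have $E[e^{-\theta G-\theta^{2}/2}g(G+\theta)]=Eg(G)$. Hence
$Eu(g(G+\theta))\leq M(\theta)$ for all Borel $g\geq0$ with $Eg(G)\leq x$.
Equality holds for $g_{\theta}(y)=I(\zeta e^{-\theta y+\theta^{2}/2})$, where
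$\zeta$ is chosen so that $Eg_{\theta}(G)=x$. The functions
$(1-1/k)\min\{k,\inf_{z}(g_{\theta}(z)+k|y-z|)\}$ belong to $\cG$ and increase
to $g_{\theta}$, which gives (\ref{Msup}). So $M$ is both an infimum and a
supremum of continuous functions, $M(0)=u(x)$ and $M(\infty)=\infty$. It is
strictly increasing because $g_{\theta}$ is strictly increasing for $\theta>0$.
\eop

\section{Main results}

Our upper bounds use only the elementary half of the duality in \cite{JS}.

\begin{lemma}
\label{dual} Let $\gamma$ be $\cK$-valued and $\delta$ be $\cE$-valued. Set
\[
\rho=b+\gamma-\delta,\qquad
L_{t}=\exp\Big(-\int_{0}^{t}\rho^{\prime}dW^{\gamma}
-\frac{1}{2}\int_{0}^{t}|\rho|^{2}ds\Big).
\]
Then $LX$ is a $P^{\gamma}$-supermartingale for every admissible portfolio, and
\[
V(b,T;c)\leq E^{\gamma}\tilde{u}(\zeta L_{T})+\zeta x,\qquad\zeta>0.
\]
If $\int_{t}^{T}|\rho|^{2}ds\leq D$ on an event in $\cF_{t}$, then on this event
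\begin{equation}
E^{\gamma}[(L_{T}/L_{t})^{-a}\mid\cF_{t}]\leq e^{a(a+1)D/2},\qquad a>0.
\label{moment}
\end{equation}
\end{lemma}

\pf We have
$dX=\pi^{\prime}(dW^{\gamma}+\rho\,dt)-(h_{\cE}(\pi)-\delta^{\prime}\pi)dt$.
So $LX$ is a nonnegative local supermartingale. Now use
$u(X_{T})\leq\tilde{u}(\zeta L_{T})+\zeta L_{T}X_{T}$. Finally, $L^{-a}$ is an
exponential martingale multiplied by
$\exp(\frac{a(a+1)}{2}\int_{0}^{\cdot}|\rho|^{2}ds)$. \eop

\begin{lemma}
\label{repl} Let $g\in\cG$, and let $v$ be bounded and deterministic with
$\int_{t_{0}}^{t_{1}}|v|^{2}dt=1$. Set
\[
\Sigma_{t}=\int_{t_{0}}^{t}v^{\prime}dS-\int_{t_{0}}^{t}h_{\cE}(v)ds.
\]
Starting from the capital $Eg(G)$ at $t_{0}$, a bounded portfolio with
nonnegative wealth produces $g(\Sigma_{t_{1}})$ at $t_{1}$.
\end{lemma}

\pf Let $w(a,y)=Eg(y+\sqrt{a}\,G)$ and $a_{t}=\int_{t}^{t_{1}}|v|^{2}ds$. By the
heat equation, $dw(a_{t},\Sigma_{t})=w_{y}\,d\Sigma_{t}$ while $a_{t}>0$. Since
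$w_{y}$ is bounded and nonnegative, this is (\ref{wealth}) with $\pi=w_{y}v$.
\eop

We first record what does extend. For $\cE=\{0\}$, part (i) below goes back to
Schied \cite{Sc}. For boxes and power utility it is (\ref{sum}).

\begin{proposition}
\label{prop} (i) If $b$ is deterministic, then $V(b,T;c)=M(\theta)$, where
$\theta^{2}=\int_{0}^{T}\dist^{2}(b_{t},\cE-\cK)dt$.

(ii) For every drift, $V(b,T;c)=u(x)$ if and only if $b_{t}\in\cE-\cK$,
$dt\otimes dP$-a.e.
\end{proposition}

\pf Let $(\hat{\gamma}_{t},\hat{\delta}_{t})$ be the point of least norm among
the minimizers of $|b_{t}+k-e|$ over $(k,e)\in c$, and put
$\rho=b+\hat{\gamma}-\hat{\delta}$. The projection inequality gives
\begin{equation}
\rho_{t}^{\prime}(b_{t}+k)-h_{\cE}(\rho_{t})\geq|\rho_{t}|^{2},\qquad k\in\cK.
\label{proj}
\end{equation}
Lemma \ref{dual} gives $V\leq M(\theta)$ in (i), and $V=u(x)$ whenever $\rho=0$.

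If $\theta>0$ in (i), use Lemma \ref{repl} with $v=\rho/\theta$. By
(\ref{proj}), $\Sigma_{T}\geq\int_{0}^{T}v^{\prime}dW^{\gamma}+\theta$ under
every prior. Hence $V\geq M(\theta)$ by (\ref{Msup}).

If $\rho\neq0$ in (ii), define $\Sigma$ with $\rho$ in place of $v$, and let
$\sigma=T\wedge\inf\{t:|\Sigma_{t}|=1\}$. The variable
$\int_{0}^{\sigma}|\rho|^{2}dt$ is not a.s. zero. By (\ref{proj}) and the
Cauchy--Schwarz inequality,
\[
E^{\gamma}\Sigma_{\sigma}\geq E^{\gamma}\int_{0}^{\sigma}|\rho|^{2}dt\geq
\frac{\big(E(\int_{0}^{\sigma}|\rho|^{2}dt)^{1/2}\big)^{2}}{E[dP/dP^{\gamma}]}
\geq c_{0}>0
\]
for all priors. For small $\eta>0$, the portfolio $\eta\rho1_{[0,\sigma]}$ is
admissible and has utility at least
$u(x)+\eta c_{0}u^{\prime}(x)-O(\eta^{2})>u(x)$. \eop

By Lemma \ref{merton}, every continuous function of the type that is at least
$u(x)$ can be written as $M\circ\Theta$ with $\Theta\geq0$ continuous. The
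following theorem therefore identifies all continuous uniform limits of optimal
values.

\begin{theorem}
\label{main} Let $\fC$ be a compact set of nondegenerate types, and let
$\Theta:\fC\rightarrow[0,\infty)$ be continuous. If $\Theta$ is nonincreasing,
there are horizons $T_{n}$ and drifts $b^{n}$ such that
\begin{equation}
\lim_{n\rightarrow\infty}\ \sup_{c\in\fC}
\big|V(b^{n},T_{n};c)-M(\Theta(c))\big|=0 \label{limit}
\end{equation}
for every $u$ satisfying Assumption \ref{assu} and every $x>0$. Conversely, if
(\ref{limit}) holds for one pair $(u,x)$, then $\Theta$ is nonincreasing.
\end{theorem}

\pf The converse follows from the monotonicity of $V$ and $M$. We prove the
direct statement in four steps. By compactness there are $0<r_{0}\leq R$ such
that all the sets $\cK,\cE$ contain the centered ball of radius $r_{0}$ and lie
in the one of radius $R$. Put $\theta_{0}=\max\Theta$ and fix a unit vector
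$\iota$. We call $(k,e)$ \emph{$r$-close} to $c$ if $\dist(k,\cK)\leq3r$ and
$\dist(e,\cE)\leq3r$.

\textbf{Step 1.} Fix $n$. We find $r>0$, numbers
$\theta_{1},\ldots,\theta_{J}\in[0,\theta_{0}]$, and lists
$(k_{ji},e_{ji})_{i\leq m}$, $j\leq J$, with $|k_{ji}|,|e_{ji}|\leq R$, such that
for every $c\in\fC$:
\begin{itemize}
\item[(a)] for some $j$, list $j$ is contained in $c$ and
$|\theta_{j}-\Theta(c)|\leq1/n$;
\item[(b)] for every $j$, if all points of list $j$ are $r$-close to $c$, then
$\theta_{j}\geq\Theta(c)-1/n$.
\end{itemize}

Take $\bar{c}\in\fC$ and a dense sequence in its interior. We claim that for
some $m$, every $c\in\fC$ to which the first $m$ points are $(1/m)$-close
satisfies $\Theta(c)\leq\Theta(\bar{c})+1/n$. Otherwise a limit point $c$ of
counterexamples would contain $\bar{c}$ and satisfy
$\Theta(c)\geq\Theta(\bar{c})+1/n$, contrary to monotonicity. By convexity,
all types in a neighborhood of $\bar{c}$ contain these $m$ interior points.
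Shrink the neighborhood so that $|\Theta-\Theta(\bar{c})|\leq1/n$ on it.

Finitely many such neighborhoods, with centers $\bar{c}_{1},\ldots,\bar{c}_{J}$,
cover $\fC$. Put $\theta_{j}=\Theta(\bar{c}_{j})$, let $m$ be the largest length
of their lists, repeat points in the shorter lists, and take $r=1/m$.

\textbf{Step 2.} We construct $b=b^{n}$. Choose first $s_{2}$ and then $s_{1}$
so large that
\begin{equation}
P(|W_{s_{2}}|>rs_{2})\leq\frac{1}{mn^{2}},\qquad
P\Big(|G|\geq\frac{r_{0}\sqrt{s_{1}}}{2J}\Big)\leq e^{-n(1+D)},
\label{times}
\end{equation}
where $D=16R^{2}ms_{2}+\theta_{0}^{2}$. Put $t_{\ast}=s_{1}+ms_{2}$ and
$T_{n}=t_{\ast}+1/n$. The market has three phases.

\emph{Message.} On $[0,s_{1}]$ let $b=0$. Let $\bj$ be the smallest $j\leq J$
that minimizes $|\iota^{\prime}W_{s_{1}}/s_{1}-jr_{0}/J|$.

\emph{Test.} Divide $(s_{1},t_{\ast}]$ into intervals $I_{1},\ldots,I_{m}$ of
length $s_{2}$, and write $\Delta_{i}$ for the increment over $I_{i}$. On
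$I_{i}$ let $b=e_{\bj i}-k_{\bj i}$. The test is passed on the event
\[
A=\{|\Delta_{i}W-s_{2}k_{\bj i}|\leq rs_{2}\ \text{for all }i\}
=\{|\Delta_{i}S-s_{2}e_{\bj i}|\leq rs_{2}\ \text{for all }i\}.
\]

\emph{Reward.} Put $\vartheta=\theta_{\bj}$ on $A$ and $\vartheta=\theta_{0}$
off $A$. On $(t_{\ast},T_{n}]$ let $b=\sqrt{n}\,\vartheta\,\iota$.

These choices do not involve $u$ or $x$. By compactness, it remains to prove
that $V_{n}:=V(b^{n},T_{n};c_{n})\rightarrow M(\Theta(c))$ whenever
$c_{n}=\cK_{n}\times\cE_{n}\rightarrow c$ in $\fC$.

\textbf{Step 3.} We prove $\limsup V_{n}\leq M(\Theta(c))$. Take $j$ from (a)
for $c_{n}$. In Lemma \ref{dual} choose
\[
(\gamma,\delta)=
\begin{cases}
(jr_{0}\iota/J,\ jr_{0}\iota/J) & \text{on }[0,s_{1}],\\
(k_{ji},e_{ji}) & \text{on }I_{i},\\
(0,0) & \text{on }(t_{\ast},T_{n}].
\end{cases}
\]
Then $L_{s_{1}}=1$ and $\int_{0}^{T_{n}}|\rho|^{2}dt\leq D$. By (\ref{times}),
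$P^{\gamma}(\bj\neq j)\leq e^{-n(1+D)}$. So (\ref{growth}) and (\ref{moment})
give, for $n\geq q(q+1)/2$,
\[
E^{\gamma}[\tilde{u}(\zeta L_{T_{n}});\ \bj\neq j]\leq C(1+\zeta^{-q})e^{-n}.
\]
On $\{\bj=j\}$ we have $\rho=0$ up to $t_{\ast}$, so there
$E^{\gamma}[\tilde{u}(\zeta L_{T_{n}})\mid\cF_{t_{\ast}}]
=\tilde{M}(\zeta,\vartheta)$. Moreover
$P^{\gamma}(\{\bj=j\}\setminus A)\leq n^{-2}$ by (\ref{times}). Hence
\[
V_{n}\leq\tilde{M}(\zeta,\theta_{j})+n^{-2}\tilde{M}(\zeta,\theta_{0})
+C(1+\zeta^{-q})e^{-n}+\zeta x.
\]
By (a), $\theta_{j}\rightarrow\Theta(c)$. Let $n\rightarrow\infty$ and minimize
over $\zeta$.

\textbf{Step 4.} We prove $\liminf V_{n}\geq M(\Theta(c))$. Fix $g\in\cG$ with
$Eg(G)<x$. Let $n$ be so large that $n\geq\sup g$ and $Eg(G)+1/n\leq x$. The
investor opens two accounts, with capitals $Eg(G)$ and $1/n$.

The first account stays in cash until $t_{\ast}$ and then follows Lemma
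\ref{repl} with $v=\sqrt{n}\,\iota$. Under any prior $P^{\gamma}$ it pays at
least
\[
g(G_{\gamma}+\vartheta-2R/\sqrt{n}),\qquad
G_{\gamma}=\sqrt{n}\,\iota^{\prime}(W_{T_{n}}^{\gamma}-W_{t_{\ast}}^{\gamma}).
\]
Here $G_{\gamma}$ is standard normal and independent of $\cF_{t_{\ast}}$. Off
$A$ we have $\vartheta=\theta_{0}\geq\Theta(c_{n})$. To deal with $A$, consider
the first of the following cases that applies. It is known at time $s_{1}$.

\emph{Case 1: all points of list $\bj$ are $r$-close to $c_{n}$.} Then
$\vartheta\geq\Theta(c_{n})-1/n$ by (b).

\emph{Case 2: $\dist(k_{\bj i},\cK_{n})>3r$ for some $i$.} The average of
$\gamma$ over $I_{i}$ lies in $\cK_{n}$. So $A$ forces
$|\Delta_{i}W^{\gamma}|>2rs_{2}$, and
$P^{\gamma}(A\mid\cF_{s_{1}})\leq n^{-2}$.

\emph{Case 3: $\dist(e_{\bj i},\cE_{n})>3r$ for some $i$.} Choose a unit vector
$a$ with $a^{\prime}e_{\bj i}-h_{\cE_{n}}(a)\geq3r$. On $I_{i}$ the second
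account follows Lemma \ref{repl} with $v=a/\sqrt{s_{2}}$ and a payoff in $\cG$
that equals $0$ below $r\sqrt{s_{2}}$ and $n$ above $2r\sqrt{s_{2}}$. By
(\ref{times}) this costs at most $1/n$. On $A$, the final value of $\Sigma$ is
at least $2r\sqrt{s_{2}}$, so the account pays $n\geq\sup g$.

In Cases 1 and 2 the second account stays in cash. The resulting portfolio does
not depend on $\gamma$. Outside an event in $\cF_{t_{\ast}}$ of
$P^{\gamma}$-probability at most $n^{-2}$, it gives
\[
X_{T_{n}}\geq g\big(G_{\gamma}+\Theta(c_{n})-1/n-2R/\sqrt{n}\big).
\]
Since $u\geq0$, we get $\liminf V_{n}\geq Eu(g(G+\Theta(c)))$. Now
(\ref{Msup}) finishes the proof. \eop

\begin{corollary}
Fix $u$, $x$ and two nondegenerate types $c_{1},c_{2}$. Then
$V(b,T;c_{1})\geq V(b,T;c_{2})$ for all $b$ and $T$ if and only if
$\cK_{1}\subset\cK_{2}$ and $\cE_{1}\subset\cE_{2}$. If either inclusion fails,
there are markets in which $V(b,T;c_{1})$ is arbitrarily close to $u(x)$ while
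$V(b,T;c_{2})$ is arbitrarily large.
\end{corollary}

\pf If $c_{1}\not\subset c_{2}$, the function $\Theta(c_{1})=0$,
$\Theta(c_{2})=N$ is nonincreasing on $\{c_{1},c_{2}\}$ for every $N>0$. \eop

\begin{remark}
For $d=1$, the points of a segment $K+\eps=\kappa$ are pairwise incomparable.
On a closed subsegment with $K,\eps>0$, the value is constant for deterministic
drifts, whereas for random drifts it approximates any continuous function
$\geq u(x)$. By Proposition \ref{prop}(ii), approximation cannot be replaced by
equality.
\end{remark}

\section{A large investor with power utility}

From now on $d=1$, $\cK=[-K,K]$, $\cE=[-\eps,\eps]$ with $K,\eps\geq0$, and
$u(x)=x^{\alpha}/\alpha$ with $0<\alpha<1$. Put $\lambda=1/(1-\alpha)$ and
$\mu=\alpha\lambda=\lambda-1$. Define the logarithmic certainty equivalent
$\ell=\ell(b,T;K,\eps)\geq0$ by $V=u(xe^{\ell})$. It does not depend on $x$.
Lemma \ref{dual} and H\"{o}lder's inequality give
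\begin{equation}
e^{\mu\ell}\leq E^{\gamma}L_{T}^{-\mu}. \label{holder}
\end{equation}

\subsection{Fixed horizon}

\begin{theorem}
\label{fixed} Fix $T,R>0$, and let $(K,\eps)$ range over $[0,R]^{2}$.

(i) For every drift there is a convex function $\tilde{\ell}$ of $(K,\eps)$ with
\[
\ell\leq\tilde{\ell}\leq\ell+\frac{R^{2}T}{2\alpha}.
\]

(ii) A continuous function $\Theta$ on $[0,R]^{2}$ is the uniform limit of
$\ell(b^{k},T;\cdot,\cdot)/N_{k}$, for some drifts $b^{k}$ and numbers
$N_{k}\rightarrow\infty$, if and only if it is nonnegative, nonincreasing in
each variable, and convex.
\end{theorem}

\pf \textbf{Step 1.} We prove (i). Holding a fraction $\varpi$ of wealth in the
stock gives
\[
X_{T}^{\varpi}=x\exp\Big(\int_{0}^{T}\varpi\,dS
-\frac{1}{2}\int_{0}^{T}\varpi^{2}dt-\eps\int_{0}^{T}|\varpi|dt\Big).
\]
Bounded fractions are admissible, and they suffice to compute $V$. Indeed, let
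$\pi$ be admissible and $0<\eta<1$. The portfolio $(1-\eta)\pi$ has wealth
$(1-\eta)X+\eta x$, which is $X^{\varpi}$ for a square integrable $\varpi$. For
$\varpi_{k}=\varpi1_{\{|\varpi|\leq k\}}$ we have
$X_{T}^{\varpi_{k}}\rightarrow X_{T}^{\varpi}$ in probability. So
$u(X_{T}^{\varpi_{k}})\wedge u(X_{T}^{\varpi})\rightarrow u(X_{T}^{\varpi})$ in
$L^{2}$. The densities of the priors are bounded in $L^{2}$, and
$u(X_{T}^{\varpi})\geq(1-\eta)^{\alpha}u(X_{T})$, which proves the claim.

Now set
\[
\tilde{\ell}(K,\eps)=\frac{1}{\alpha}\sup_{\varpi\ \mathrm{bounded}}\
\inf_{|\gamma|\leq K}\log E\exp\Big(\int_{0}^{T}\gamma\,dW
+\alpha\log(X_{T}^{\varpi}/x)\Big).
\]
Inserting $-\frac{1}{2}\int_{0}^{T}\gamma^{2}dt$ in the exponent gives $\ell$,
and the two inequalities follow. The exponent is affine in $(\gamma,\eps)$, so
the logarithm of the expectation is jointly convex. The constraint
$|\gamma|\leq K$ is convex in $(\gamma,K)$, so the infimum is convex in
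$(K,\eps)$. Hence the supremum is convex. This proves (i) and the necessity in
(ii).

\textbf{Step 2.} We construct the drifts in (ii). Approximate $\Theta$ by the
maximum of finitely many supporting planes at interior points, and perturb
their slopes. By a diagonal argument, it then suffices to treat
\[
\Theta(K,\eps)=\max_{1\leq j\leq J}(a_{j}-y_{j}K/\alpha-z_{j}\eps)^{+},
\qquad y_{j},z_{j}>0.
\]
Brownian scaling only rescales $(K,\eps)$, so we may take $T=4$. Let $N$ be
large and $n=N^{2}$. All error terms below are uniform on $[0,R]^{2}$. Define
$\vartheta_{j}>0$ by
\[
\frac{\lambda}{2}\vartheta_{j}^{2}=\frac{n^{2}}{2\mu}
+\frac{N^{2}y_{j}^{2}}{2\alpha}-\frac{N^{2}z_{j}^{2}}{2}+Na_{j}.
\]
Let $\tau=n^{-4}$, and consider the disjoint events
\[
B_{j}=\{n+j/n\leq W_{\tau}/\sqrt{\tau}<n+(j+1)/n\}.
\]
On $B_{j}$ let $b=-Ny_{j}$ on $(1,2]$ and $b=Nz_{j}$ on $(2,3]$. On
\[
A_{j}=B_{j}\cap\{S_{2}\geq S_{1}\}\cap\{W_{3}\leq W_{2}\}
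\]
let $b=\vartheta_{j}/\sqrt{\tau}$ on $(3,3+\tau]$. In all other cases let $b=0$.
For a given $j$ write $m_{1}=Ny_{j}+K$, $m_{2}=Nz_{j}-\eps$, and
\[
\Lambda_{j}:=-\frac{n^{2}}{2\mu}-\frac{m_{1}^{2}}{2\alpha}+\frac{m_{2}^{2}}{2}
+\frac{\lambda}{2}\vartheta_{j}^{2}
=N(a_{j}-y_{j}K/\alpha-z_{j}\eps)+O(1).
\]

\textbf{Step 3.} We prove $\ell\leq N\Theta+O(1)$. On each $B_{j}$ take
$\gamma=-K$ on $(1,2]$ and $\delta=\eps$ on $(2,3]$. Let $\gamma$ and $\delta$
vanish elsewhere. Then $L_{1}=1$ and $P^{\gamma}(B_{j})\leq e^{-n^{2}/2}$.

On $B_{j}$, the condition $S_{2}\geq S_{1}$ means
$W_{2}^{\gamma}-W_{1}^{\gamma}\geq m_{1}$. It has conditional probability at
most $e^{-m_{1}^{2}/2}$ and implies $1/L_{2}\leq e^{-m_{1}^{2}/2}$. The
condition $W_{3}\leq W_{2}$ implies $L_{2}/L_{3}\leq e^{m_{2}^{2}/2}$. Using
(\ref{moment}) after time $3$ and $\mu+1=\lambda=\mu/\alpha$, we obtain
\[
E^{\gamma}[L_{T}^{-\mu};A_{j}]\leq e^{\mu\Lambda_{j}}.
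\]
On $B_{j}\setminus A_{j}$ we have $L_{T}=L_{3}$, so this event contributes at
most $e^{-n^{2}/2+O(N^{2})}\leq1$. Outside $\bigcup_{j}B_{j}$ we have $L_{T}=1$.
Thus (\ref{holder}) gives $e^{\mu\ell}\leq1+J+\sum_{j}e^{\mu\Lambda_{j}}$.

\textbf{Step 4.} We prove $\ell\geq\Lambda_{j}-O(\log N)$ for each $j$. Since
$\ell\geq0$, this will give (ii). For $a\geq2$ choose $g_{a}\in\cG$ that
vanishes below $a-2/a$, is constant above $a-1/a$, and has $Eg_{a}(G)=1$. The
constant is at least $1/P(G>a-2/a)\geq e^{a^{2}/2-2}$.

The investor applies Lemma \ref{repl} to her whole wealth twice: on $[0,\tau]$
with $v=\tau^{-1/2}$ and $g_{n}$, and on $[2,3]$ with $v=1$ and $g_{m_{2}}$. On
\[
F=A_{j}\cap\{W_{3}-W_{2}\geq-1/m_{2}\}
\]
she then has $X_{3}\geq x\exp(n^{2}/2+m_{2}^{2}/2-4)$. On $(3,3+\tau]$ she holds
the fraction $\lambda\vartheta_{j}/\sqrt{\tau}$. At all other times she holds
cash. On $F$, under every prior,
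\[
E^{\gamma}[(X_{T}/X_{3})^{\alpha}\mid\cF_{3}]\geq
\exp\big(\alpha\lambda\vartheta_{j}^{2}/2
-2\alpha\lambda R\vartheta_{j}\sqrt{\tau}\big),
\]
and $\vartheta_{j}\sqrt{\tau}=O(1/n)$.

It remains to estimate $P^{\gamma}(F)$. Under $P^{\gamma}$, the variable
$W_{\tau}/\sqrt{\tau}$ differs from a standard normal by at most
$Rn^{-2}\leq1/(4n)$. So $P^{\gamma}(B_{j})\geq e^{-n^{2}/2-O(\log N)}$. On
$B_{j}$,
\[
P^{\gamma}(S_{2}\geq S_{1}\mid\cF_{1})\geq P(G\geq m_{1})
\geq e^{-m_{1}^{2}/2-O(\log N)}.
\]
By the Cauchy--Schwarz inequality,
\[
P^{\gamma}(-1/m_{2}\leq W_{3}-W_{2}\leq0\mid\cF_{2})
\geq e^{-R^{2}}P(-1/m_{2}\leq G\leq0)^{2}=e^{-O(\log N)}.
\]
Multiplying these estimates gives
$E^{\gamma}(X_{T}/x)^{\alpha}\geq e^{\alpha\Lambda_{j}-O(\log N)}$ for every
prior. \eop

\begin{remark}
The horizons in Theorem \ref{main} cannot be fixed in advance. By (i), if
$\ell$ is at uniform distance $\Delta$ from the convex functions on a convex
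subset of $[0,R]^{2}$, then $T\geq4\alpha\Delta/R^{2}$.
\end{remark}

\subsection{A lower bound for return-dependent drifts}

The drifts above were built for the purpose. We now fix a bounded Lipschitz
function $\beta$, put $\|\beta\|=\sup|\beta|$, and consider
\[
dS_{t}=\beta(S_{t})dt+dW_{t},\qquad S_{0}=0,\qquad b_{t}=\beta(S_{t}).
\]
Write $C_{T}(K,\eps)=e^{\ell}$ for the certainty equivalent of one unit of
capital. Define
\[
H(y,p)=\max_{w\in\R}\Big\{yw-K|w|+\frac{\alpha}{2}w^{2}-\eps|w-p|
-\frac{1}{2}(w-p)^{2}\Big\}.
\]
The maximizer is unique and continuous in $(y,p)$. The function $H$ is locally
Lipschitz in $(y,p,K,\eps)$ and nonincreasing in $K$ and $\eps$. We shall use
\begin{align}
H(y,0)&=\tfrac{\lambda}{2}\big((|y|-K-\eps)^{+}\big)^{2},\label{H0}\\
H(y,p)&\geq\tfrac{\alpha}{2}p^{2}-(|y|+K)|p|,\label{H1}\\
H(0,p)&\leq-\eps_{1}|p|-\tfrac{1}{2}p^{2}\qquad
\text{if }0\leq\eps_{1}\leq\eps\text{ and }|p|+\eps_{1}\leq K.\label{H2}
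\end{align}
For (\ref{H1}) take $w=p$. For (\ref{H2}) use
$\eps|w-p|\geq\eps_{1}(|p|-|w|)$ and expand the square.

For a function $\phi(\tau,s)$, where $\tau$ is the time to maturity, set
\[
\cL\phi=\tfrac{1}{2}\phi_{ss}+H(\beta(s),\phi_{s})-\phi_{\tau}.
\]
We call $\phi$ a \emph{test function} if $\phi_{s}$ is bounded and $\phi$ is a
smooth function of $(\tau,\chi(s))$, where $\chi$ is $C^{1}$ and piecewise
$C^{2}$ with finitely many break points. It\^{o}'s formula applies to such
functions. Inequalities for $\cL\phi$ are understood away from the break
points.

\begin{lemma}
\label{verif} Let $\phi$ be a test function on $[0,T]\times\R$. If
$\cL\phi\leq0$, then $\log C_{T}\leq\phi(T,0)-\inf_{s}\phi(0,s)$. If
$\cL\phi\geq0$, then $\log C_{T}\geq\phi(T,0)-\sup_{s}\phi(0,s)$.
\end{lemma}

\pf Put $U_{t}=X_{t}^{\alpha}e^{\alpha\phi(T-t,S_{t})}$,
$p=\phi_{s}(T-t,S_{t})$ and $w=\pi/X+p$. While $X>0$,
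\[
\frac{dU}{\alpha U}=w\,dW^{\gamma}+\Big[(\beta+\gamma)w+\frac{\alpha}{2}w^{2}
-\eps|w-p|-\frac{1}{2}(w-p)^{2}+\frac{1}{2}\phi_{ss}-\phi_{\tau}\Big]dt.
\]
Suppose $\cL\phi\leq0$. Given an admissible $\pi$, take $\gamma=-K\sgn w$ until
$X$ hits zero, and $\gamma=0$ afterwards. Stopped when $X$ reaches $1/k$, the
process $U$ is a $P^{\gamma}$-supermartingale. By Lemma \ref{dual}, $X$ is
absorbed at zero. So Fatou's lemma gives $E^{\gamma}U_{T}\leq U_{0}$.

Suppose $\cL\phi\geq0$. Choose the bounded fraction $\pi/X$ for which $w$ is the
maximizer in $H(\beta(S_{t}),p)$. Then $w$ is bounded and the bracket is
nonnegative for every prior. Hence $E^{\gamma}U_{T}\geq U_{0}$ for every prior.
\eop

For $\phi=-\log\psi$ we have the identity
\begin{equation}
\tfrac{1}{2}\phi_{ss}-\eps|\phi_{s}|-\tfrac{1}{2}\phi_{s}^{2}-\phi_{\tau}
=\big(\psi_{\tau}-\tfrac{1}{2}\psi_{ss}-\eps|\psi_{s}|\big)/\psi.
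\label{cole}
\end{equation}
Below, $\Phi$ is the standard normal distribution function and $1/0=\infty$.

\begin{theorem}
\label{lower} Let $\beta$ be bounded and Lipschitz, and let $K,\eps_{0}\geq0$
satisfy $K+\eps_{0}<\|\beta\|$. There is $c_{0}>0$, depending only on $\beta$,
$K$ and $\eps_{0}$, such that
\[
C_{T}(K,\eps)\geq c_{0}\min\{\sqrt{T},1/\eps\}
\qquad\text{for all }T>0,\ 0\leq\eps\leq\eps_{0},\ 0<\alpha<1.
\]
\end{theorem}

\pf Choose $s_{0}$ and $\eta>0$ with $|\beta|\geq K+\eps_{0}+2\eta$ on
$I_{0}=[s_{0}-\eta,s_{0}+\eta]$. In the definition of $H$ take
$w=\eta\sgn\beta(s)$ for $s\in I_{0}$, and $w=0$ otherwise. This gives
\begin{equation}
H(\beta(s),p)\geq-\eps|p|-\tfrac{1}{2}p^{2}+\tfrac{1}{2}\eta^{2}1_{I_{0}}(s),
\qquad|p|\leq\eta. \label{H3}
\end{equation}

For $r\geq0$ let $F(\tau,r)=2\Phi(-r/\sqrt{\tau})$ and
$\Psi=1-e^{-2\eps r}F$. Both factors of the product are positive, nonincreasing
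and convex in $r$. So $\Psi$ is increasing and concave in $r$, with
$\Psi(\tau,0)=0$. From $F_{\tau}=\frac{1}{2}F_{rr}=-rF_{r}/(2\tau)$ we get
\begin{gather}
\Psi_{\tau}-\tfrac{1}{2}\Psi_{rr}-\eps\Psi_{r}=-\eps e^{-2\eps r}F_{r}\geq0,
\label{Psi1}\\
0\leq-2\tau\Psi_{\tau}\leq r\Psi_{r}\leq\Psi\leq r(2\eps+\tau^{-1/2}).
\label{Psi2}
\end{gather}

For $a\geq1/\eta$ define
\[
\chi(s)=
\begin{cases}
a+|s-s_{0}|, & s\notin I_{0},\\
a+\frac{\eta}{2}+\frac{(s-s_{0})^{2}}{2\eta}, & s\in I_{0},
\end{cases}
\qquad\psi(\tau,s)=\Psi(\tau+a^{2},\chi(s)),
\]
and $\phi=-\log\psi$. By (\ref{Psi2}), $|\phi_{s}|\leq1/a\leq\eta$. Outside
$I_{0}$, the relations (\ref{cole}), (\ref{H3}) and (\ref{Psi1}) give
$\cL\phi\geq0$. On $I_{0}$ we have $\psi_{ss}\leq\Psi_{r}/\eta$, so
(\ref{Psi2}) gives
\[
\cL\phi\geq\frac{\eta^{2}}{2}-\frac{1}{2a^{2}}-\frac{1}{2a\eta}
-\frac{\eps_{0}}{a}.
\]
Fix $a$ so large that this is nonnegative. Since
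$\psi(0,s)\geq1-2\Phi(-1)>1/2$, Lemma \ref{verif} and (\ref{Psi2}) yield
\[
C_{T}\geq\frac{1}{2\psi(T,0)}\geq\frac{1}{2\chi(0)(2\eps+T^{-1/2})}.
\]
So we may take $c_{0}=1/(6\chi(0))$. \eop

\subsection{Compactly supported drifts}

We now show that Theorem \ref{lower} is sharp. The critical level of ambiguity
will be defined through the positive zero of $H(0,\cdot)$.

\begin{lemma}
\label{pstar} There is $p^{\ast}=p^{\ast}(K,\eps)\in[0,2K/\alpha]$ such that
$H(0,p)<0$ for $0<|p|<p^{\ast}$ and $H(0,p)>0$ for $|p|>p^{\ast}$. It is
continuous and strictly increasing in $K$.
\end{lemma}

\pf For $K=0$ take $p^{\ast}=0$ and use (\ref{H1}). Let $K>0$. The function
$H(0,\cdot)$ is even, and for $p>0$ the substitution $w=pv$ gives
\[
\frac{H(0,p)}{p^{2}}=\max_{v}\Big\{\frac{\alpha}{2}v^{2}-\frac{K}{p}|v|
-\frac{\eps}{p}|v-1|-\frac{1}{2}(v-1)^{2}\Big\}.
\]
If this is nonnegative, the maximizer is not zero. The maximum then becomes
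strictly positive when $p$ is increased or $K$ is decreased. It is negative for
$p\leq K$ by (\ref{H2}), and positive for $p>2K/\alpha$ by (\ref{H1}). This
gives the sign pattern and the strict monotonicity. Continuity follows from the
sign pattern and the continuity of $H$ in $K$. \eop

\begin{theorem}
\label{phase} Let $\beta\not\equiv0$ be Lipschitz with compact support, and fix
$\alpha\in(0,1)$. For each $\eps\in[0,\|\beta\|)$ there is
$K_{c}(\eps)\in(0,\|\beta\|-\eps)$ such that the following statements hold.

(i) If $K<K_{c}(\eps)$, then
$\liminf_{T\rightarrow\infty}T^{-1}\log C_{T}(K,\eps)>0$.

(ii) If $K\geq K_{c}(\eps)$, then
$\lim_{T\rightarrow\infty}T^{-1}\log C_{T}(K,\eps)=0$.

(iii) If $K>K_{c}(\eps)$ and $\eps>0$, then $\sup_{T}C_{T}(K,\eps)<\infty$.

\noindent Moreover, for each $K>K_{c}(0)$ there is a constant $C$ such that
\begin{equation}
C_{T}(K,\eps)\leq C\min\{\sqrt{T},1/\eps\}\qquad
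\text{for all }T\geq1,\ 0\leq\eps\leq\|\beta\|. \label{upper}
\end{equation}
\end{theorem}

\pf Let $\beta$ vanish outside $[-l,l]$. By monotonicity it suffices to treat
$K\leq\|\beta\|-\eps$ in (i)--(iii), and $K\leq\|\beta\|$ in (\ref{upper}).

\textbf{Step 1.} We define $K_{c}(\eps)$. Put $\bar{p}=1+4\|\beta\|/\alpha$.
Then $p^{\ast}<\bar{p}$, and by (\ref{H1}) we have $H(\beta(s),p)>0$ for
$|p|\geq\bar{p}$. Let $\bar{H}$ be the minimum of $H$ and a positive constant.
Choose the constant so large that $\bar{H}(\beta(s),p)=H(\beta(s),p)$ for all
$s$, all $|p|\leq\bar{p}$ and all $K\in[0,\|\beta\|-\eps]$. Consider
\begin{equation}
\tfrac{1}{2}p^{\prime}(s)+\bar{H}(\beta(s),p(s))=\Lambda
\quad\text{on }[-l,l],\qquad p(-l)=p_{1}. \label{ode}
\end{equation}
The nonlinearity is bounded and Lipschitz. So the solution exists and depends
continuously on $(K,\Lambda,p_{1})$. If $\Lambda\leq0$, then $p^{\prime}<0$
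wherever $|p|\geq\bar{p}$. Therefore
\begin{equation}
\Lambda\leq0,\ |p(\pm l)|<\bar{p}\quad\Longrightarrow\quad
\bar{H}=H\ \text{along the solution}. \label{same}
\end{equation}

Take $\Lambda=0$ and $p_{1}=p^{\ast}$, and set $D(K)=p(l)+p^{\ast}$. By Lemma
\ref{pstar} and comparison for scalar differential equations, $D$ is continuous
and strictly increasing.

For $K=0$ we have $p_{1}=0$ and
$p^{\prime}=a(s)p-2H(\beta(s),0)$ with a bounded function $a$. By (\ref{H0}),
$H(\beta(s),0)$ is nonnegative and not identically zero, so $D(0)<0$. For
$K=\|\beta\|-\eps$ the zero function solves the differential equation, so $p>0$
and $D(K)>0$. We let $K_{c}(\eps)$ be the unique zero of $D$.

\textbf{Step 2.} We prove (i). Since $D(K)<0$, there is $p_{1}>p^{\ast}$ for
which the solution with $\Lambda=0$ has $p(l)<-p^{\ast}$. By Lemma \ref{pstar}
and continuity, for small $\Lambda>0$ the solution with this $p_{1}$ satisfies
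\[
p(l)<0<p(-l),\qquad H(0,p(\pm l))\geq\Lambda.
\]
Extend $p$ continuously by constants, and put
$\phi=\Lambda\tau+\int_{0}^{s}p$. Then $\cL\phi\geq0$ because $H\geq\bar{H}$,
and $\phi(0,\cdot)$ is bounded above. Lemma \ref{verif} gives
$\log C_{T}\geq\Lambda T-O(1)$.

\textbf{Step 3.} We prove (ii). It is enough to take $K=K_{c}(\eps)$. The
solution defining $D$ has $p(\pm l)=\mp p^{\ast}$, and (\ref{same}) applies.
Given $\eta>0$, extend $p$ on both sides with slope $2\eta$ until it reaches
zero, and by zero from there on. Since $H(0,p)\leq0$ for $|p|\leq p^{\ast}$,
the function $\phi=\eta\tau+\int_{0}^{s}p$ satisfies $\cL\phi\leq0$. Hence
$0\leq\log C_{T}\leq\eta T+O(1)$ for every $\eta>0$.

\textbf{Step 4.} Let $K>K_{c}(\eps)$ with $\eps\geq0$. Since $D(K)>0$, there is
$p_{1}\in(0,p^{\ast})$ for which the solution with $\Lambda=0$ has
$p(l)>-p^{\ast}$. As $\Lambda\rightarrow-\infty$ we have
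$p(l)\rightarrow-\infty$. So some $\Lambda<0$ gives $p(l)\in(-p^{\ast},0)$, and
(\ref{same}) applies to this solution.

Continue it outside $[-l,l]$ by the equation $p^{\prime}=-H(0,p)$. By Lemma
\ref{pstar}, $p$ stays in $(0,p^{\ast})$ on the left and in $(-p^{\ast},0)$ on
the right, and tends to zero at both ends. Moreover,
\begin{equation}
\tfrac{1}{2}p^{\prime}+H(\beta,p)=
\begin{cases}
\Lambda<0, & |s|<l,\\
\frac{1}{2}H(0,p)<0, & |s|>l.
\end{cases}
\label{strict}
\end{equation}
If $\eps>0$, then (\ref{H2}) with $\eps_{1}=\min\{\eps,K/2\}$ shows that $p$
decays exponentially. So $\phi=\int_{0}^{s}p$ is bounded, and Lemma \ref{verif}
gives (iii).

\textbf{Step 5.} We prove (\ref{upper}). Let $p$ be the function of Step 4 for
$\eps=0$. Choose $l_{1}>l$ with $|p(\pm l_{1})|\leq K/2$. Put
$\chi(s)=\chi_{0}\exp(-\int_{0}^{s}p)$ on $[-l_{1},l_{1}]$, and extend $\chi$
affinely to a $C^{1}$ function. It increases away from this interval on both
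sides. For a small constant $\chi_{0}>0$ we therefore have
\[
|\chi^{\prime}|\leq1,\qquad|\chi^{\prime}|/\chi\leq K/2
\qquad\text{for }|s|\geq l_{1}.
\]

Let $\nu_{0}\in(0,K/2]$ be small. We use $\psi=F(\nu\chi(s))$ and
$\phi=-\log\psi$, where
\[
\begin{array}{lll}
F(y)=2\Phi(y)-1, & \nu=(\tau+\nu_{0}^{-2})^{-1/2}, & \text{if }\eps=0,\\[2pt]
F(y)=1-e^{-2y}, & \nu=\eps, & \text{if }0<\eps\leq\nu_{0}.
\end{array}
\]
In both cases $\nu\leq\nu_{0}$, $\phi\geq0$ and $\phi_{\tau}\geq0$.

The function $F(y)/y$ is smooth and positive at zero. Hence
$\phi_{s}\rightarrow p$ and $\phi_{ss}\rightarrow p^{\prime}$ uniformly on
$(-l_{1},l_{1})$ as $\nu\rightarrow0$. On this interval, (\ref{strict}) for
$\eps=0$ is bounded above by a negative constant. As $H$ is nonincreasing in
$\eps$, we get $\cL\phi\leq0$ there if $\nu_{0}$ is small enough.

For $|s|>l_{1}$, concavity of $F$ gives
$|\phi_{s}|\leq|\chi^{\prime}|/\chi\leq K/2$. By (\ref{H2}) and (\ref{cole}),
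\[
\psi\,\cL\phi\leq\psi_{\tau}-\tfrac{1}{2}\psi_{ss}-\eps|\psi_{s}|=
\begin{cases}
\frac{1}{2}\nu^{2}F^{\prime\prime}(\nu\chi)\,(1-|\chi^{\prime}|^{2}),
& \eps=0,\\
\eps^{2}F^{\prime}(\eps\chi)\,(|\chi^{\prime}|^{2}-|\chi^{\prime}|),
& \eps>0.
\end{cases}
\]
Both expressions are nonpositive. Lemma \ref{verif} now gives
$C_{T}\leq1/\psi(T,0)$. That is, $C_{T}(K,0)\leq C\sqrt{T}$ for $T\geq1$, and
$C_{T}(K,\eps)\leq C/\eps$ for $0<\eps\leq\nu_{0}$. Since $C_{T}$ is
nonincreasing in $\eps$, (\ref{upper}) follows after enlarging $C$. \eop

Theorems \ref{lower} and \ref{phase} give the table in the introduction.

\begin{corollary}
Let $\beta\not\equiv0$ be Lipschitz with compact support, and let
$K_{c}(0)<\kappa<\|\beta\|$. As $T\rightarrow\infty$, $C_{T}(0,\kappa)$ grows
exponentially and $C_{T}(\kappa,0)$ is of exact order $\sqrt{T}$, whereas
$C_{T}(\kappa-\eps,\eps)$ is bounded for every $0<\eps<\kappa-K_{c}(0)$.
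\end{corollary}

So for these drifts and long horizons, a mixture of the two frictions costs the
investor more than the same total amount of either one.

\begin{remark}
At $K=K_{c}(\eps)$ we have shown only that the growth is subexponential; its
order is not determined. Theorem \ref{fixed} describes the large scale limits
at a fixed horizon, and does not identify the closure of the unscaled functions
$\ell$. In Theorems \ref{main} and \ref{fixed}(ii) each drift is bounded, but
the bounds are not uniform along the sequence.
\end{remark}

\end{document}
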